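# Beyond strong stationarity: a sign condition at singular points in optimal control of the nondegenerate planar obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong stationarity is the most restrictive of the usual first-order systems in optimal control of the obstacle problem. We show that, in the plane, local minimizers satisfy more. We treat the Laplacian with source $f$, an upper obstacle $\psi$ which is inactive on the boundary, constant control bounds $u_a<0<u_b$ and a smooth objective. We assume that $f+\Delta\psi$ is of class $C^{1,\gamma}$ and positive on the active set, but we assume no regularity of this set.

At *every* singular point of the free boundary, the mean of the adjoint state over a disc of radius $r$, divided by $r$, has a non-negative lower limit. Conversely, a strongly stationary point for which these lower limits are positive is the unique global minimizer of an objective with the same first derivative. We deduce second-order sufficient conditions which allow multipliers of either sign along the regular free boundary. If the derivative of the objective with respect to the state is positive, local minimizers have no singular points, and quadratic growth is characterized explicitly.

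## 1. Introduction

The subject of this paper is the problem

$$
\begin{aligned}
\text{Minimize}\quad & j(y)+\frac\alpha2\|u\|_{L^2(\Omega)}^2,\\
\text{with respect to}\quad &(y,u,\xi)\in H_0^1(\Omega)\times L^2(\Omega)\times H^{-1}(\Omega),\\
\text{such that}\quad &-\Delta y=u-\xi+f,\qquad 0\ge y-\psi\perp\xi\ge0,\\
\text{and}\quad &u_a\le u\le u_b\quad\text{a.e. in }\Omega .
\end{aligned}\tag{P}
$$

The following assumptions hold throughout.

- The domain $\Omega\subset\mathbb R^2$ is bounded, and convex or of class $C^{1,1}$.
- We have $\alpha>0$. The bounds $u_a<0<u_b$ are constants, both finite or both infinite.
- We have $f\in L^2(\Omega)$, $\psi\in H^2(\Omega)$, $\psi>0$ on $\partial\Omega$, and $g:=f+\Delta\psi\in C^{1,\gamma}(\bar\Omega)$ for some $\gamma>0$.
- The functional $j:L^2(\Omega)\to\mathbb R$ is bounded below and of class $C^2$, with bounded second derivative. Moreover, $j'(y)\in L^\infty(\Omega)$ whenever $y\in L^\infty(\Omega)$. An example is $\frac12\|y-y_d\|^2_{L^2(\Omega)}$ with $y_d\in L^\infty(\Omega)$.

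We study feasible points $(\bar y,\bar u,\bar\xi)$ which satisfy the usual nondegeneracy condition of free boundary theory,

$$g>0\quad\text{on the active set }A:=\{\bar y=\psi\}.\tag{1.1}$$

Local minimizers of (P) are strongly stationary. This is due to Mignot [1976] without control bounds and to Wachsmuth [2014] with them. The system prescribes the signs of the adjoint state $p$ and of a multiplier $\mu$ on the biactive set, up to sets of zero capacity.

Quadratic growth, on which the error estimates of Meyer and Thoma [2013] rest, has been derived only under considerably stronger conditions on these multipliers, see Kunisch and Wachsmuth [2012], Ahmad Ali et al. [2020], Christof and Wachsmuth [2019]. A typical requirement is

$$p+\beta(\psi-\bar y)\ge0,\qquad \mu+\beta\bar\xi\ge0\qquad\text{for some }\beta\ge 0.\tag{1.2}$$

The counterexamples in [Christof and Wachsmuth, 2019, Sec. 7] show that such conditions cannot simply be omitted. This raises the question of which strongly stationary points can actually be minimizers.

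Our aim is to answer this question, up to a case of equality. The answer involves the *singular set*

$$\Sigma:=\{x_0\in A:\ |A\cap B_r(x_0)|=o(r^2)\text{ as }r\searrow0\},$$

which may contain cusps, arcs and Cantor sets, see Schaeffer [1977], and the quantity

$$\Theta(x_0):=\liminf_{r\searrow0}\frac1{\pi r^3}\int_{B_r(x_0)}p\,\mathrm dx\in[-\infty,\infty].$$

For a strongly stationary point satisfying (1.1), we prove the following.

1. If $\bar u$ is a local minimizer, then $\Theta\ge0$ at every point of $\Sigma$ (Theorem 4.5).
2. If $\Theta>0$ at every point of $\Sigma$, then $\bar u$ is the unique global minimizer once $\kappa\|y-\bar y\|^2_{L^2(\Omega)}$, with $\kappa$ large, is added to $j$ (Theorem 5.2).
3. If $j'(\bar y)>0$ a.e. and $\bar u$ is a local minimizer, then $\Sigma$ is empty (Theorem 5.4).

The inequality $\Theta(x_0)\ge0$ says that $p(x_0)\ge0$ and that, if $p(x_0)=0$, an averaged one-dimensional density of $\mu$ at $x_0$ is non-negative. Thus the sign conditions of the biactive set extend to all singular points, including those on the boundary of the strictly active set, and there is no exceptional set. This does not follow from strong stationarity, see Section 6.

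The term added in the second statement does not change $j'(\bar y)$. Hence a necessary condition which depends on $j$ only through $j'(\bar y)$ can improve on ours only if $\Theta$ vanishes somewhere on $\Sigma$. We leave this case open. We also make no claim for higher dimensions, since the proof of necessity uses a logarithmic gain which is special to the plane.

Several tools come from free boundary theory. We use the barrier argument of Caffarelli [1998] and the monotonicity formula of Alt et al. [1984], see also Caffarelli et al. [2002]. For a constant right-hand side, the bound $|A\cap B_r|\le Cr^3$ of Lemma 4.4 is contained in Figalli and Serra [2019]. Our right-hand side contains the unknown control and needs a separate proof. The idea of testing only the sign conditions against an explicit harmonic function is taken from Franceschini and Savin [2024].

Eliminating the control turns (P) into a fourth-order free boundary problem. It is related to the one studied by Lamboley and Nahon [2025], where the counterparts of our singular points remain partly open. Second-order perturbation theory for regular free boundaries can be found in Serfaty and Serra [2018].

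The paper is organized as follows. Section 2 collects elementary facts. In Section 3 we compare $p$ with the derivatives of $\psi-\bar y$. Section 4 proves the necessary condition, and Section 5 contains its converse and the second-order results. Section 6 gives an example. The monotonicity argument is carried out in Appendix A.

### Notation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $v^\pm=\max\{\pm v,0\}$. For $e\in\mathbb R^2$ we set $\partial_e=e\cdot\nabla$. Functions in $H^1$ are identified with their quasi-continuous representatives, and "q.e." means quasi-everywhere, see [Wachsmuth, 2014, Sec. 2]. The positive constants $c,C$ may change from line to line.

The state belonging to $u$ is $S(u)$, the reduced objective is $J(u)$, and $U_{\rm ad}$ is the admissible set. Local optimality refers to $L^2(\Omega)$. We abbreviate

$$w:=\psi-\bar y,\qquad F:=g+\bar u,\qquad q:=j'(\bar y),\qquad\text{so that}\quad\Delta w=F-\bar\xi .$$

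When a point $x_0\in A$ is fixed, we take it as the origin. We then set $g_0=g(x_0)$ and $M(r)=\|p\|_{L^\infty(B_r)}$, and $[v]_r$ denotes the mean of $v$ over $\partial B_r$.

The following facts are recalled in [Christof and Wachsmuth, 2019, Thm. 2.2, Lem. 2.4], up to a shift and a change of sign. States belong to $H^2(\Omega)$, and $\xi\in L^2(\Omega)$. In particular, $A$ is a compact subset of $\Omega$. The map $S$ is order preserving, and it is Lipschitz continuous and directionally differentiable from $H^{-1}(\Omega)$ to $H^1_0(\Omega)$. Consequently, if $t_k\searrow0$ and $h_k\rightharpoonup h$ in $L^2(\Omega)$, then

$$\frac{\bar y-S(\bar u+t_kh_k)}{t_k}\to z_h:=-S'(\bar u;h)\ \text{ in }H^1_0(\Omega),\qquad\|\nabla z_h\|^2+(h,z_h)=0.\tag{1.3}$$

### Strong stationarity

A feasible point is strongly stationary if there are $(p,\mu,\nu)\in H_0^1(\Omega)\times H^{-1}(\Omega)\times L^2(\Omega)$ with

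$$\Delta p=q+\mu,\qquad\alpha\bar u-p+\nu=0,\qquad(\nu,u-\bar u)\le0\ \text{ for all }u\in U_{\rm ad},\tag{1.4a}$$

$$p\ge0\text{ q.e. on }A,\qquad(p,\bar\xi)=0,\tag{1.4b}$$

$$\langle\mu,v\rangle\ge0\quad\text{for all }v\in H_0^1(\Omega)\text{ with }v\ge0\text{ q.e. on }A\text{ and }(v,\bar\xi)=0.\tag{1.4c}$$

Local minimizers satisfy (1.4) by [Wachsmuth, 2014, Thm. 5.2, Lem. 5.3]. The regularity $\bar u\in H_0^1(\Omega)$ required there is verified in [Christof and Wachsmuth, 2019, Thm. 2.8]. The system implies that $J'(\bar u;h)\ge0$ on the tangent cone $\mathcal T_{U_{\rm ad}}(\bar u)$, and that $\bar u$ is the pointwise projection of $p/\alpha$ onto $[u_a,u_b]$.

From now on, $\bar u$ is strongly stationary with fixed multipliers, and (1.1) holds. Local optimality is assumed only where we say so.

## 2. Basics about strongly stationary points

**Lemma 2.1.**

(a) We have $\bar\xi=g\chi_A$, and $p=\bar u=0$ a.e. on $A$.

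(b) We have $\Delta p^\pm\ge-\|q\|_\infty$ in $\Omega$, and $p\in L^\infty(\Omega)$.

(c) Uniformly for $x_0\in A$ and small $r$, we have $w\le Cr^2$ and $|\nabla w|\le Cr$ on $B_r$. As $r\searrow0$, the functions $w_r:=r^{-2}w(r\,\cdot)$ are precompact in $C^1_{\rm loc}(\mathbb R^2)$.

*Proof.* (a) A.e. on $A$ we have $\Delta w=0$ and $\bar u\ge0$, hence $\bar\xi=g+\bar u>0$. The claim follows from (1.4b).

(b) Let $0\le\varphi\in C_c^\infty(\Omega)$ and $v_\pm=\varphi\min\{p^\pm/\varepsilon,1\}$. By (1.4b) and (1.4c), $\langle\mu,v_+\rangle\ge0$ and $\langle\mu,v_-\rangle=0$. Testing the adjoint equation with $\pm v_\pm$ gives

$$-\int\min\{p^\pm/\varepsilon,1\}\,\nabla p^\pm\cdot\nabla\varphi\ge-\|q\|_\infty\int\varphi .$$

We let $\varepsilon\searrow0$. Boundedness follows from the maximum principle.

(c) Since $w\ge0$, $w(x_0)=0$ and $\Delta w\in L^\infty(\Omega)$, this follows from Harnack's inequality and interior $W^{2,s}$-estimates, $s<\infty$. ∎

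By (a), condition (1.4c) takes the following form for $v\in H^1_0(\Omega)$:

$$\langle\mu,v\rangle\ge0\ \text{ if }v\ge0\text{ and }v=0\text{ a.e. on }A,\qquad\langle\mu,v\rangle=0\ \text{ if }v=0\text{ q.e. on }A.\tag{2.1}$$

In both cases $\nabla v=0$ a.e. on $A$, so that $\langle\partial_e\bar\xi,v\rangle=0$.

The next expansion is [Christof and Wachsmuth, 2019, Lem. 3.1].

**Lemma 2.2.** Let $(y,u,\xi)$ be feasible, $h=u-\bar u$ and $z=\bar y-y$. Then $\Delta z=h+\bar\xi-\xi$, $\|\nabla z\|^2\le-(h,z)$ and

$$J(u)-J(\bar u)=\langle\mu,z\rangle+(p,\xi)-(\nu,h)+\frac\alpha2\|h\|^2+\varrho(z),\tag{2.2}$$

where $|\varrho(z)|\le C\|z\|^2$ and $\varrho(z)=\frac12j''(\bar y)z^2+o(\|z\|^2)$.

*Proof.* The first two claims follow from the state equation and $(\xi-\bar\xi,z)\le0$. For (2.2), put $\varrho(z)=j(y)-j(\bar y)+(q,z)$ and use $\alpha\bar u=p-\nu$ together with $(p,h)=(q,z)+\langle\mu,z\rangle+(p,\xi)$. ∎

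Limits $w_0$ of $w_{r_k}$ with $r_k\searrow0$ are called *blow-ups*. We use the following result of Caffarelli [1998]. A non-negative solution of $\Delta w_0=g_0\chi_{\{w_0>0\}}$ on $\mathbb R^2$ with at most quadratic growth is convex. At a free boundary point where its zero set has positive density, its rescalings converge, up to a rotation, to $\frac{g_0}2(x_2^+)^2$.

**Lemma 2.3.** Let $x_0\in A$.

(a) As $r\searrow0$, $p(r\,\cdot)$ converges in $L^2_{\rm loc}$ to a constant, which we denote by $p(x_0)$. If $p(x_0)\ge0$, then $\|p^-\|_{L^\infty(B_r)}\to0$. If $p(x_0)=0$, then $M(r)\to0$.

(b) If $x_0\in\Sigma$ and $p(x_0)=0$, every blow-up is a non-negative quadratic form with Laplacian $g_0$. In particular, $[\nabla w]_r=o(r)$, and $[\,|\nabla w|\,]_r\ge cr$ for small $r$.

(c) If $x_0\in\partial A\setminus\Sigma$, then $p(x_0)=0$ and, up to a rotation, $\frac{g_0}2(x_2^+)^2$ is a blow-up.

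*Proof.* (a) The Dirichlet integral is scale invariant, so the gradient of $p(r\,\cdot)$ tends to zero in $L^2_{\rm loc}$. By Lemma 2.1(b), the means of $p^\pm$ over $B_r$ are monotone up to a term $Cr^2$, and hence converge. Poincaré's inequality gives the first claim. The others follow from the mean value inequality for $p^\pm$.

(b) We have $\Delta w_r\to g_0$ in $L^1_{\rm loc}$ and $0\le w_0\le C|x|^2$. Liouville's theorem applies.

(c) Along some sequence, $|A\cap B_{r_k}|\ge cr_k^2$. Since $p=0$ a.e. on $A$, we get $p(x_0)=0$. Hence $F\ge g_0/2$ near $x_0$, and the maximum principle yields $\sup_{B_r}w\ge g_0r^2/8$ for small $r$. A blow-up along $r_k$ therefore solves $\Delta w_0=g_0\chi_{\{w_0>0\}}$ and has the origin as a free boundary point. Its zero set is convex and has positive measure, so it has positive density at the origin. The quoted result and a diagonal argument finish the proof. ∎

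## 3. Comparison of the adjoint state with derivatives of the state

Near a point of $A$, the adjoint state need not have a sign. We show that it often has one after a derivative of $w$ is subtracted.

**Definition 3.1.** Let $s\in\{1,-1\}$. A point $x_0\in A$ is of *type $s$* if there are $b\in\mathbb R^2$ and $c,C>0$ such that, in a neighbourhood of $x_0$,

$$sp-\partial_bw\ge c|\nabla w|\quad\text{a.e.},\qquad s\mu+\partial_b\bar\xi\ge-C\chi_A\quad\text{as distributions}.$$

The next lemma reduces this property to an approximate inequality on a single disc. The term $p^2$ compensates for the possibly unbounded gradient of $\bar u$.

**Lemma 3.2.** For $x_0\in A$ there is $C_0>0$ with the following property. Let $B_r\Subset\Omega$ with $F\ge g_0/2$ on $B_r$. Let $s\in\mathbb R\setminus\{0\}$, $e\in\mathbb R^2$ and $\delta$ satisfy

$$|s|\ge2M(r),\qquad\delta\ge C_0\big(1+|e|^2+\|(sq)^+\|_\infty\big).$$

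Suppose that

$$\phi:=sp-p^2-\partial_ew-\delta w\ge-\delta g_0r^2/100\quad\text{a.e. in }B_r.$$

Then $\phi\ge0$ a.e. in $B_{r/2}$, and $s\mu+\partial_e\bar\xi\ge-C\chi_A$ in $B_{r/2}$ for some $C$.

*Proof.* Fix $\bar x\in B_{r/2}$. Set $\tilde\phi=\phi+\frac{\delta g_0}{16}|x-\bar x|^2$ and $\varphi=\tilde\phi^-$. Since $\tilde\phi>0$ near $\partial B_r$, we have $\varphi\in H_0^1(B_r)\cap L^\infty(B_r)$.

On $A$ we have $\tilde\phi\ge sp-p^2$. Hence $\varphi=0$ a.e. on $A$, and even q.e. on $A$ if $s>0$. If $s<0$, then $s-2p\le0$. In both cases, (2.1) gives $\langle\mu,(s-2p)\varphi\rangle\le0$. Therefore

$$\|\nabla\varphi\|^2=\langle\Delta\tilde\phi,\varphi\rangle\le\int\Big((s-2p)q-2|\nabla p|^2-\partial_eF-\delta F+\frac{\delta g_0}4\Big)\varphi .$$

We have $|\nabla F|\le|\nabla g|+|\nabla p|/\alpha$. By Young's inequality, the bracket is non-positive if $C_0$ is large. Thus $\tilde\phi\ge0$. Letting $\bar x$ run through a countable dense set gives $\phi\ge0$ a.e. in $B_{r/2}$.

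For the second claim, put $v=sp-\partial_ew$, so that $v\ge\delta w$ in $B_{r/2}$, and

$$\lambda:=s\mu+\partial_e\bar\xi=\Delta v-sq+\partial_eF .$$

In $B_{r/2}$, the sets $\{v=0\}$ and $A$ agree up to a null set. If $s<0$, then $0\le v=sp\le0$ q.e. on $A\cap B_{r/2}$. For $0\le\eta\in C_c^\infty(B_{r/2})$, (2.1) therefore gives $\langle\lambda,\eta\min\{v/\varepsilon,1\}\rangle\ge0$ for either sign of $s$. Hence

$$\langle\lambda,\eta\rangle\ge\langle\lambda,\eta(1-v/\varepsilon)^+\rangle\ge\int(1-v/\varepsilon)^+\big(-\nabla v\cdot\nabla\eta+(\partial_eF-sq)\eta\big).$$

As $\varepsilon\searrow0$, the right-hand side tends to $\int_A(\partial_eg-sq)\eta$, because $\nabla v=\nabla\bar u=0$ a.e. on $A$. ∎

Suppose now that $p(x_0)=0$, and consider sequences with

$$r_k\to0,\qquad M_k\to0,\qquad M_k\ge r_k,\qquad M(4r_k)\le CM_k.\tag{3.1}$$

Put $p_k=p(r_k\,\cdot)/M_k$. By Lemma 2.1 and Caccioppoli's inequality, a subsequence satisfies $w_{r_k}\to w_0$ in $C^1(\bar B_3)$ and $p_k\rightharpoonup P$ in $H^1(B_3)$. We call $(w_0,P)$ a *blow-up pair*. The functions $P^\pm$ are bounded and subharmonic. In $\{w_0>0\}$, the function $P$ is harmonic and $p_k\to P$ locally uniformly.

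**Lemma 3.3.** Let $(w_0,P)$ be a blow-up pair, where $w_0$ is a quadratic form or $\frac{g_0}2(x_2^+)^2$. Let $s=\pm1$, and suppose that $sP-\partial_bw_0\ge c|\nabla w_0|$ a.e. in $B_2$ for some $b\in\mathbb R^2$ and $c>0$. Then $x_0$ is of type $s$.

*Proof.* Let $|e-b|\le c/2$. Since $2w_0=x\cdot\nabla w_0$, we have $sP-\partial_ew_0\ge cw_0$ in $B_1$. We claim that, uniformly in $e$,

$$sp_k-M_kp_k^2-\partial_ew_{r_k}-cw_{r_k}\ge-o(1)\quad\text{a.e. in }B_1.\tag{3.2}$$

Outside the $\varepsilon$-neighbourhood of $\{w_0=0\}$, this follows from uniform convergence. Inside it, $w_0+|\nabla w_0|\le C\varepsilon$. Moreover, $(sP)^-\le|b||\nabla w_0|$, so the mean value inequality on discs of radius $\varepsilon$ gives $(sp_k)^-\le C\varepsilon+o(1)$ there. As $\varepsilon$ is arbitrary, (3.2) follows.

We scale back and apply Lemma 3.2 on $B_{r_k}$, with the vector $e'=eM_k/r_k$ and $\delta=cM_k/r_k^2$. This is possible for large $k$, since $\delta/(1+|e'|^2)\to\infty$ by (3.1). We obtain $sp\ge\partial_{e'}w$ in $B_{r_k/2}$ for all $e'$ in a disc, together with the inequality for $\mu$ at the centre of this disc. This is the assertion. ∎

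Suitable blow-up pairs at singular points are supplied by the following lemma, which is proved in Appendix A.

**Lemma 3.4.** Let $x_0\in\Sigma$ with $p(x_0)=0$ and $\Theta(x_0)\ne0$. Then there is a blow-up pair with $P\not\equiv0$ such that either $P$ does not change sign in $B_3$, or $P$ is homogeneous of degree one and $\int_{B_1}P\ne0$.

**Proposition 3.5.**

(a) Every point of $A\setminus\Sigma$ is of both types.

(b) Every $x_0\in\Sigma$ with $\Theta(x_0)>0$ is of type $1$.

(c) Every $x_0\in\Sigma$ with $\Theta(x_0)<0$ and $p(x_0)=0$ is of type $-1$.

*Proof.* (a) In the interior of $A$ we have $p=w=0$ and $\mu=-q$, so $b=0$ works. For $x_0\in\partial A\setminus\Sigma$, take radii which produce the blow-up of Lemma 2.3(c), and $M_k=M(4r_k)+r_k$. The equation for $w_{r_k}$ shows that $\chi_A(r_k\,\cdot)\rightharpoonup\chi_{\{x_2<0\}}$. Since $|p|\chi_A=0$, we get $P=0$ on $\{x_2<0\}$. Thus $P$ is harmonic in the upper half-disc with zero trace on the diameter, and $|P|\le Cx_2^+$ in $B_2$. Lemma 3.3 applies for both signs, with $b$ a large negative multiple of $(0,1)$.

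(b), (c) Assume first that $p(x_0)=0$, and take the pair from Lemma 3.4.

If $w_0$ is positive definite, then $P$ is harmonic in $B_3$, because a point singularity is removable. The second alternative in Lemma 3.4 is then impossible. Hence $sP>0$ for one sign $s$, and Lemma 3.3 applies with $b=0$.

Otherwise, $w_0=\frac{g_0}2x_2^2$ after a rotation, and there are two cases.

- If $sP\ge0$, then $sP$ is positive in one half-disc, say the upper one. Hopf's barrier gives $sP\ge2cx_2^+=cx_2+c|x_2|$ in $B_2$.
- If $P$ is homogeneous, it is linear in each half-disc. Thus $P=a_1x_1+a_2x_2+a_3|x_2|$, and $a_3\ne0$. If $a_1\ne0$, the subharmonicity of $P^+$ and $P^-$ would give both $a_3\ge0$ and $a_3\le0$. Hence $a_1=0$.

In both cases Lemma 3.3 applies. So $x_0$ is of some type $s$. Lemma 2.3(b) then gives $s[p]_r\ge cr$ for small $r$, which shows that $s$ is the sign of $\Theta(x_0)$.

It remains to prove (b) for $p(x_0)>0$. By Lemma 2.3(a), $p^-(r\,\cdot)\to0$ uniformly on $B_1$, so $F\ge g_0/2$ near $x_0$. Take any blow-up $w_{r_k}\to w_0$. Then $p(r_k\,\cdot)\to p(x_0)$ locally uniformly in $\{w_0>0\}$. For $s=2\|p\|_\infty$ we have $sp-p^2\ge\frac s2p^+-\frac{3s}2p^-$. If $c$ is small and $k$ is large, Lemma 3.2 therefore applies on $B_{r_k}$ with $\delta=c/r_k^2$ and all $|e|\le1$. Dividing by $s$ gives type $1$ with $b=0$. ∎

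## 4. Properties of local solutions

In this section, $\bar u$ is a local minimizer. We first remove the exceptional set from (1.4b).

**Lemma 4.1.** We have $p(x_0)\ge0$ for every $x_0\in A$.

*Proof.* The control $u=\bar u+\bar u^-\chi_{B_r}$ is admissible, and $v=S(u)-\bar y$ satisfies $0\le v\le w$. Hence $v\le Cr^2$ on $\bar B_r$. On $\{v>0\}\setminus\bar B_r$ we have $\bar\xi=0$, so $v$ is subharmonic there. With $D=\operatorname{diam}\Omega$, the maximum principle gives

$$v\le Cr^2\min\Big\{1,\frac{\log(D/|x|)}{\log(D/r)}\Big\}.$$

Thus $\|v\|=o(r^2)$, and

$$0\le J(u)-J(\bar u)\le o(r^2)-\frac\alpha2\int_{B_r}(\bar u^-)^2 .$$

Lemma 2.3(a) yields the claim. ∎

For the rest of the section we suppose that $\Theta(x_0)<0$ at some $x_0\in\Sigma$, and we derive a contradiction.

By Lemma 4.1, $p(x_0)=0$. By Proposition 3.5(c), there are $b$, $C_1$ and $R\le1/2$ such that, on $B_{2R}\Subset\Omega$,

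$$v:=-p-\partial_bw\ge c|\nabla w|,\qquad m:=-\mu+\partial_b\bar\xi+C_1\chi_A\ge0.\tag{4.1}$$

We may also assume that $g\ge g_0/2$ and $|p|/\alpha\le\frac12\min\{-u_a,u_b\}$ on $B_{2R}$. In particular, $\nu=0$ there.

The distribution $m$ is a measure, and $\Delta v=m+f_0$ with $f_0=-q-\partial_bF-C_1\chi_A\in L^2$. Since $[v]_r\to0$ and $\int_{B_r}f_0=o(r)$, Lemma 2.3(b) gives, for small $r$,

$$cr\le[v]_r=\frac1{2\pi}\int_0^r\frac{m(B_s)}s\,\mathrm ds+o(r).\tag{4.2}$$

We introduce

$$a(r):=[\,|p|\,]_r,\qquad d(r):=|A\cap B_r|/r^3 .$$

From $[\nabla w]_r=o(r)$ and $|\nabla w|\le C|x|$ we obtain, for small $r$,

$$a(r)\ge cr,\qquad|a(r)-[v]_r|\le Cr.\tag{4.3}$$

The next lemma is the only further place where optimality is used. It bounds the gain from lifting the state off the obstacle near $x_0$.

**Lemma 4.2.** Let $0\le\underline z\in H^1_0(B_{R/2})$ and $0\le\sigma\in L^\infty(B_{R/2})$ be extended by zero. Suppose that $\Delta\underline z\ge-\sigma$, that $\underline z=0$ a.e. on $A$, and that $\underline z\ge|p|-K|x|^2$ near the origin for some $K$. Then, for all sufficiently small $r$,

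$$m(B_{r/2})\le C\,\|\sigma\|\,r\sqrt{d(r)},$$

where $C$ does not depend on $\underline z$, $\sigma$ and $K$.

*Proof. Step 1: a competitor.* Solve the Dirichlet problem for $-\Delta$ on $B_R$ with right-hand side $\sigma$. Multiply the solution by a fixed non-negative function in $C_c^\infty(B_R)$ which equals one on $B_{3R/4}$. The product $V\ge0$ satisfies $\Delta V\in L^\infty$, $\Delta V=-\sigma$ on $B_{3R/4}$, and $\|\Delta V\|\le C\|\sigma\|$.

For $t>0$, let $z\in H_0^1(B_R)\cap H^2(B_R)$ solve the obstacle problem

$$z\ge0,\qquad\Delta z\le\bar\xi+t\Delta V,\quad\text{with equality on }\{z>0\}.$$

Testing with $(z-tV)^+$ gives $z\le tV$, so $z$ has compact support. Testing with $(t\underline z-z)^+$, which vanishes a.e. on $A$, gives $z\ge t\underline z$.

Put $h=t\,\Delta V\chi_{\{z>0\}}$ and $\xi=\bar\xi\chi_{\{z=0\}}$. Then $\Delta z=h+\bar\xi-\xi$ and $\xi(w+z)=0$. Thus $(\bar y-z,\bar u+h,\xi)$ is feasible for small $t$. Since $(p,\xi)=(\nu,h)=0$, local optimality and Lemma 2.2 give $-\langle\mu,z\rangle\le C\|h\|^2$. Moreover,

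$$(\bar\xi,\partial_bz)=(\Delta z-h,\partial_bz)=-(h,\partial_bz),\qquad(\bar\xi,z)=(\Delta z-h,z)\le-(h,z).$$

By the definition of $m$, we conclude that, for all small $t$,

$$\int z\,\mathrm dm\le C\|h\|^2\le Ct^2\|\sigma\|^2.\tag{4.4}$$

*Step 2: a lower bound.* Let $G$ be the Green operator of $-\Delta$ on $B_r$, where $r$ is small. The function $z+G\bar\xi$ is superharmonic in $B_r$. Poisson's formula and (4.3) give

$$z+G\bar\xi\ge\tfrac13[z]_r\ge\tfrac t3\big(a(r)-Kr^2\big)\ge\tfrac t4a(r)\quad\text{in }B_{r/2}.\tag{4.5}$$

The function $v+Gm+Gf_0$ is harmonic with boundary values $v\ge0$, and $\|Gf_0\|_\infty\le Cr$. Hence $Gm\le C[v]_r+Cr\le Ca(r)$ a.e. in $B_{3r/4}$. Let $m_r$ be the restriction of $m$ to $B_{r/2}$. By the maximum principle, $Gm_r\le Ca(r)$ a.e. in all of $B_r$.

We integrate (4.5) with respect to $m_r$, and use (4.4) and the symmetry of $G$. This gives

$$\tfrac t4\,a(r)\,m(B_{r/2})\le C_2\big(t^2\|\sigma\|^2+a(r)|A\cap B_r|\big).$$

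The choice $t=a(r)m(B_{r/2})/(8C_2\|\sigma\|^2)$ is allowed for small $r$. It yields $a(r)\,m(B_{r/2})^2\le C\|\sigma\|^2|A\cap B_r|$. The claim follows from $a(r)\ge cr$. ∎

For $\rho\le R/2$, Lemma 2.1 shows that the functions

$$\underline z_\rho=\Big(|p|-\frac{2M(\rho)}{\rho^2}|x|^2\Big)^+\chi_{B_\rho},\qquad\sigma_\rho=\Big(2\|q\|_\infty+\frac{8M(\rho)}{\rho^2}\Big)\chi_{B_\rho}\tag{4.6}$$

satisfy the hypotheses of Lemma 4.2. So do their convex combinations. Taking $\rho=R/2$ and using (4.2) and (4.3), we find

$$a(r)\le Cr+C\int_0^r\sqrt{d(2s)}\,\mathrm ds\qquad\text{for }0<r\le R.\tag{4.7}$$

In particular, $d(r)\le\pi/r$ gives $a(r)\le Cr^{1/2}$, and therefore

$$[\,|F-g_0|\,]_r\le Cr^{1/2}.\tag{4.8}$$

**Lemma 4.3.** We have $\int_{A\cap B_R}|x|^{-2}\,\mathrm dx<\infty$, and the blow-up at $x_0$ is unique.

*Proof.* In polar coordinates $(r,\vartheta)$, set

$$\hat w(r)=\int_0^{2\pi}w\,e^{2i\vartheta}\,\mathrm d\vartheta,\qquad\omega(r)=-\frac1\pi\Big(\frac{\hat w'(r)}r+\frac{2\hat w(r)}{r^2}\Big).$$

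The function $\omega$ is bounded, and the equation for $w$ gives

$$r\,\omega'(r)=\frac1\pi\int_0^{2\pi}(\bar\xi-F+g_0)\,e^{2i\vartheta}\,\mathrm d\vartheta.\tag{4.9}$$

For a quadratic form with Laplacian $g_0$, the corresponding $\omega$ is constant, and the form equals $\frac{r^2}4\big(g_0-\operatorname{Re}(\bar\omega e^{2i\vartheta})\big)$. By Lemma 2.3(b) and compactness in $C^1$,

$$w=\frac{r^2}4\Big(g_0-\operatorname{Re}\big(\overline{\omega(r)}e^{2i\vartheta}\big)\Big)+o(r^2).$$

Hence $\operatorname{Re}(\overline{\omega(r)}e^{2i\vartheta})\ge g_0/2$ on $A$ near the origin. Now (4.8) and (4.9) give

$$r\,(|\omega|^2)'\ge2g_0[\bar\xi]_r-Cr^{1/2}.$$

Dividing by $r$ and integrating proves the first claim. By (4.9), $\omega'$ is then integrable near $0$. So $\omega$ has a limit, which determines the blow-up. ∎

**Lemma 4.4.** The function $d$ is bounded, and $M(r)\le Cr$.

*Proof.* Once $d$ is bounded, (4.7) gives $a(r)\le Cr$. Lemma 2.1(b) then gives $M(r)\le Ca(2r)+Cr^2\le Cr$. It therefore suffices to bound $d$.

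If the blow-up is positive definite, $x_0$ is isolated in $A$ and there is nothing to prove. Otherwise, after a rotation,

$$Z:=w-\tfrac{g_0}2x_2^2=o(|x|^2),\qquad\Delta Z=F-g_0-\bar\xi,\qquad Z\ge0\ \text{ on }L:=\{x_2=0\}.$$

Choose $R_1\le R$ with $A\cap B_{R_1}\subset\{|x_2|\le|x|/2\}$.

*Step 1: a test function.* For $0<\varepsilon\le R_1/4$, let

$$\Psi_\varepsilon(x)=\operatorname{Re}\frac1{\zeta^2(\varepsilon-i\zeta)},\qquad\zeta=x_1+i|x_2|=re^{i\vartheta}.$$

This function is even in both variables and harmonic off $L$, and it satisfies

$$|\Psi_\varepsilon|+r|\nabla\Psi_\varepsilon|\le\frac{C}{r^2\max\{r,\varepsilon\}}.$$

By the Cauchy–Riemann equations,

$$\partial_2\Psi_\varepsilon(x_1,0+)=-\frac{\mathrm d}{\mathrm dx_1}\,\frac1{x_1(\varepsilon^2+x_1^2)}>0 .$$

So, away from the origin, $\Delta\Psi_\varepsilon$ is a non-negative measure on $L$.

For $0\le\vartheta\le\pi/6$, the argument of $\zeta^{-2}(\varepsilon-i\zeta)^{-1}$ lies in $[-\pi/3,\pi/2]$. If $r\le\varepsilon$, it lies in $[-\pi/3,\pi/4]$. Therefore, apart from the origin,

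$$\Psi_\varepsilon\ge0\ \text{ on }A\cap B_{R_1},\qquad\Psi_\varepsilon\ge\tfrac14\varepsilon^{-3}\ \text{ on }A\cap B_\varepsilon .$$

Let $0\le\eta\in C_c^\infty(B_{R_1})$ be radial with $\eta=1$ on $B_{R_1/2}$. Let $\eta_\delta$ be its product with a standard radial cut-off which vanishes on $B_\delta$ and equals one outside $B_{2\delta}$.

We test the equation for $Z$ with $\eta_\delta\Psi_\varepsilon$ and let $\delta\searrow0$. The contribution of $L$ is non-negative. The terms from the inner cut-off vanish in the limit, since $Z=o(|x|^2)$. Those from the outer cut-off are bounded independently of $\varepsilon$. The remaining integrals converge by (4.8) and Lemma 4.3. We obtain

$$\frac{g_0}8\,d(\varepsilon)\le\int\eta\Psi_\varepsilon\bar\xi\le C+\int\eta\Psi_\varepsilon(g-g_0)+\frac1\alpha\int\eta\Psi_\varepsilon\,p.\tag{4.10}$$

*Step 2: the right-hand side.* The linear part of $g-g_0$ is odd and does not contribute. The remainder is $O(r^{1+\gamma})$. So the first integral on the right of (4.10) is bounded.

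For the second integral, let

$$\Xi=\frac{|x_2|^3}{2r^4}\ge0 .$$

Away from the origin, $\Xi$ is of class $C^2$ and $\Delta\Xi=r^{-3}\sin3\vartheta=\Psi_0$. Since $|\Psi_\varepsilon-\Psi_0|\le\varepsilon r^{-4}$, we have

$$|\eta\Psi_\varepsilon-\Delta(\eta_\varepsilon\Xi)|\le C+Cr^{-3}\min\{r/\varepsilon,\varepsilon/r\}.$$

By (4.1), $\mu\le\partial_b\bar\xi+C_1\chi_A$. Together with $\Xi\ge0$ and Lemma 4.3, this gives

$$\int p\,\Delta(\eta_\varepsilon\Xi)=\langle q+\mu,\eta_\varepsilon\Xi\rangle\le C\int_{B_R}|x|^{-1}+C\int_{A\cap B_R}|x|^{-2}\le C.$$

Consequently,

$$d(\varepsilon)\le C+C\int_0^R\frac{a(r)}r\min\Big\{\frac r\varepsilon,\frac\varepsilon r\Big\}\frac{\mathrm dr}r.\tag{4.11}$$

After enlarging $C$, this holds for all $\varepsilon\le2R$.

*Step 3: iteration.* Suppose that $d(r)\le Kr^{-\tau}$ on $(0,2R]$, where $K\ge1$ and $0<\tau\le1$. Then (4.7) gives $a(r)/r\le C\sqrt K\,r^{-\tau/2}$. In turn, (4.11) gives $d(r)\le C_3\sqrt K\,r^{-\tau/2}$, with $C_3\ge1$ independent of $K$ and $\tau$. Starting from $K=\pi$, $\tau=1$ and iterating, we arrive at $d\le C_3^2$. ∎

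We now spread the perturbation of the control over many scales. For $N\in\mathbb N$ and $\rho_i=2^{-i}R$, take

$$\underline z=\frac1N\sum_{i=1}^N\underline z_{\rho_i},\qquad\sigma=\frac1N\sum_{i=1}^N\sigma_{\rho_i}.$$

By Lemma 4.4 and (4.6), $\sigma\le C/(N\max\{|x|,\rho_N\})$, and so $\|\sigma\|^2\le C/N$. Lemmas 4.2 and 4.4 give

$$\limsup_{r\searrow0}\frac{m(B_r)}r\le\frac C{\sqrt N}.$$

Since $N$ is arbitrary, $m(B_r)=o(r)$. This contradicts (4.2), and we have reached the main result.

**Theorem 4.5.** Let $\bar u$ be a local minimizer of (P) which satisfies (1.1), and let $(p,\mu,\nu)$ be any multipliers satisfying (1.4). Then $\Theta(x_0)\ge0$ for every $x_0\in\Sigma$.

## 5. Sufficient conditions

We replace (1.2) by a condition with a vector field as an additional multiplier. Let $\mathcal X$ be the set of all $X\in C_c^\infty(\Omega)^2$ such that, for some $\beta\ge0$,

$$p-X\cdot\nabla w+\beta w\ge0\quad\text{a.e.},\qquad\mu+\operatorname{div}(\bar\xi X)+\beta\bar\xi\ge0\quad\text{in }H^{-1}(\Omega).\tag{5.1}$$

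Condition (1.2) means that $0\in\mathcal X$. We also define

$$R_X(h,z):=\int_\Omega\Big(\operatorname{div}X\,|\nabla z|^2-2\,\nabla z\cdot DX\,\nabla z-2\,h\,X\cdot\nabla z\Big)\,\mathrm dx.$$

**Lemma 5.1.** If $\Theta>0$ on $\Sigma$, then $\mathcal X\ne\emptyset$. For every $X\in\mathcal X$ we have, in the notation of Lemma 2.2,

$$\langle\mu,z\rangle+(p,\xi)\ge\tfrac12R_X(h,z)+\beta\big(\|\nabla z\|^2+(h,z)\big).\tag{5.2}$$

*Proof.* By Proposition 3.5, all points of $A$ are of type $1$. Cover $A$ by finitely many of the corresponding neighbourhoods, with vectors $b_i$. Take a subordinate partition of unity $\{\eta_i\}$ near $A$, and set $X=\sum\eta_ib_i$.

Then $p\ge X\cdot\nabla w$ near $A$, and elsewhere $w$ is bounded away from zero. Since $\mu$ is supported in $A$,

$$\mu+\operatorname{div}(\bar\xi X)=\sum\eta_i(\mu+\partial_{b_i}\bar\xi)+\bar\xi\operatorname{div}X\ge-C\chi_A .$$

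So (5.1) holds for large $\beta$.

Now let $X\in\mathcal X$. The function $z^-$ vanishes on $A$, so the functional in (5.1) annihilates it. Testing with $z^+$ gives

$$\langle\mu,z\rangle\ge(\bar\xi,X\cdot\nabla z-\beta z).$$

A.e. on $\{\xi>0\}$ we have $w=-z$ and $\nabla w=-\nabla z$. Hence

$$(p,\xi)\ge-(\xi,X\cdot\nabla z-\beta z).$$

We add these inequalities and use $\bar\xi-\xi=\Delta z-h$. Rellich's identity $2(\Delta z-h,X\cdot\nabla z)=R_X(h,z)$ yields (5.2). ∎

**Theorem 5.2.** Let $\bar u$ be strongly stationary, let (1.1) hold, and let $\Theta>0$ on $\Sigma$. Then there is $\kappa\ge0$ such that

$$J(u)+\kappa\|S(u)-\bar y\|^2\ge J(\bar u)+\frac\alpha4\|u-\bar u\|^2\qquad\text{for all }u\in U_{\rm ad}.$$

*Proof.* By (2.2), (5.2) and $(\nu,h)\le0$,

$$J(u)-J(\bar u)\ge\frac\alpha2\|h\|^2-C\|\nabla z\|^2-C\|h\|\|\nabla z\|.$$

It remains to use $\|\nabla z\|^2\le\|h\|\|z\|$ and Young's inequality. ∎

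We return to the original objective. We say that *quadratic growth* holds if $J(u)\ge J(\bar u)+c\|u-\bar u\|^2$ for all $u\in U_{\rm ad}$ near $\bar u$. The critical cone is

$$\mathcal C:=\{h\in\mathcal T_{U_{\rm ad}}(\bar u):J'(\bar u;h)=0\}.$$

Following the scheme of Christof and Wachsmuth [2018], we use the second subderivative

$$\mathcal Q(h):=\inf\Big\{\liminf_{k\to\infty}\frac{J(\bar u+t_kh_k)-J(\bar u)}{t_k^2/2}:\ t_k\searrow0,\ h_k\rightharpoonup h,\ \bar u+t_kh_k\in U_{\rm ad}\Big\}.$$

**Theorem 5.3.** Let $\bar u$ be strongly stationary, let (1.1) hold, and assume that $\Theta\ne0$ at every point of $\Sigma$. Then quadratic growth holds if and only if $\Theta>0$ on $\Sigma$ and $\mathcal Q>0$ on $\mathcal C\setminus\{0\}$. Moreover,

$$\mathcal Q(h)\ge Q_X(h):=j''(\bar y)z_h^2+\alpha\|h\|^2+R_X(h,z_h)\qquad\text{for all }X\in\mathcal X.\tag{5.3}$$

In particular, quadratic growth holds if $\Theta>0$ on $\Sigma$ and $\sup_{X\in\mathcal X}Q_X>0$ on $\mathcal C\setminus\{0\}$.

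*Proof.* Let $X\in\mathcal X$, and consider sequences as in the definition of $\mathcal Q(h)$. By (1.3), the term with $\beta$ in (5.2) is $o(t_k^2)$. Thus (2.2) and (5.2) give

$$\liminf_{k\to\infty}\frac{J(\bar u+t_kh_k)-J(\bar u)}{t_k^2/2}\ge Q_X(h)+\alpha\Big(\liminf_{k\to\infty}\|h_k\|^2-\|h\|^2\Big).\tag{5.4}$$

This proves (5.3).

Quadratic growth implies $\mathcal Q(h)\ge2c\|h\|^2$. By Theorem 4.5, it also implies $\Theta>0$ on $\Sigma$.

Conversely, suppose that both conditions hold and quadratic growth fails. Then there are admissible $\bar u+t_kh_k$ with $t_k\searrow0$, $\|h_k\|=1$, $h_k\rightharpoonup h$ and $J(\bar u+t_kh_k)-J(\bar u)\le o(t_k^2)$. By (1.3), $J'(\bar u;h)\le0$, so $h\in\mathcal C$. Since $\mathcal Q(h)\le0$, we get $h=0$. By Lemma 5.1, $\mathcal X\ne\emptyset$, and (5.4) gives the contradiction $0\ge\alpha$. ∎

We do not have an explicit formula for $\mathcal Q$ in the presence of singular points. For objectives which increase with the state, none is needed. The additional hypothesis of the next theorem holds at every feasible point if, for example, $j(y)=\frac12\|y-y_d\|^2$, the bounds are finite, and $y_d<S(u_a)$.

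**Theorem 5.4.** Let $\bar u$ be strongly stationary, let (1.1) hold, and let $j'(\bar y)>0$ a.e. in $\Omega$.

(a) If $\bar u$ is a local minimizer, then $\Sigma=\emptyset$.

(b) If $\Sigma=\emptyset$, then $\partial A$ consists of finitely many disjoint closed $C^1$-curves, and $\bar u$ is locally Lipschitz continuous in $\Omega$. For $h\in\mathcal C$,

$$\mathcal Q(h)=j''(\bar y)z_h^2+\alpha\|h\|^2+\int_{\partial A}\frac{\partial_np}g\,(\partial_nz_h)^2\,\mathrm d\mathcal H^1.\tag{5.5}$$

Here $n$ points out of $A$, and the derivatives are taken from $\Omega\setminus A$.

(c) Quadratic growth holds if and only if $\Sigma=\emptyset$ and (5.5) is positive on $\mathcal C\setminus\{0\}$.

*Proof.* (a) Testing the adjoint equation with $p^+$ gives $p\le0$. Since $\Delta p=q>0$ in $\Omega\setminus A$, the function $p$ is continuous and negative there.

Suppose that $x_0\in\Sigma$. By Lemma 4.1, $p(x_0)=0$, so we can fix $r$ with $F\ge g_0/2$ on $B_r$. Put $\delta=2C_0$. The set

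$$\{x\in\bar B_r:|\nabla w|+\delta w\ge\delta g_0r^2/100\}$$

is a compact subset of $\Omega\setminus A$, so $|p|\ge c$ on it. For $s\le-2M(r)$ we have $sp-p^2\ge|s||p|/2$ on $B_r$ and $(sq)^+=0$. If $|s|$ is large, Lemma 3.2 therefore applies for all $|e|\le1$. It gives $sp\ge|\nabla w|$ near $x_0$. By Lemma 2.3(b), $\Theta(x_0)<0$, which contradicts Theorem 4.5.

(b) By Proposition 3.5(a) and Lemma 2.1(c), $|p|\le C|\nabla w|\le C\operatorname{dist}(\cdot,A)$ near $A$. Interior gradient estimates show that $p$, $\bar u$ and $F$ are locally Lipschitz continuous.

For a positive Hölder continuous right-hand side, the free boundary is a $C^{1,\gamma'}$-curve, with $A$ on one side, near each point where $A$ does not have density zero, see Caffarelli [1998], Blank [2001]. This proves the claim on $\partial A$.

The functions $p$ and $\nabla w$ vanish on $\partial A$ and have bounded Laplacians in $\Omega\setminus A$ near $\partial A$. So they are of class $C^1$ up to $\partial A$, where $D^2w=g\,n\otimes n$. Moreover,

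$$\mu+\operatorname{div}(\bar\xi X)=(\partial_np-gX\cdot n)\,\mathcal H^1|_{\partial A}+\big(\operatorname{div}(gX)-q\big)\chi_A .$$

Hence $X\in\mathcal X$ if $gX\cdot n<\partial_np$ on $\partial A$. If instead $gX\cdot n>\partial_np$ on $\partial A$, then both inequalities in (5.1) hold reversed for some $\beta<0$, and so does (5.2).

The function $z_h\in H_0^1(\Omega\setminus A)$ solves $\Delta z_h=h$ in $\Omega\setminus A$, and $\mathcal C=\{h\in\mathcal T_{U_{\rm ad}}(\bar u):\nu h=0\}$. For bounded $h$, Rellich's identity gives

$$R_X(h,z_h)=\int_{\partial A}X\cdot n\,(\partial_nz_h)^2\,\mathrm d\mathcal H^1.$$

Choosing $X\cdot n\ge1$ shows that $h\mapsto\partial_nz_h\in L^2(\partial A)$, and with it this identity, extends continuously to $h\in L^2(\Omega)$.

We now let $gX\cdot n$ approach $\partial_np$ uniformly. Approaching from below, (5.3) gives "$\ge$" in (5.5). For "$\le$", let $h\in\mathcal C$, and let $\bar u+th_t$ be the projection of $\bar u+th$ onto $U_{\rm ad}$. Then $h_t\to h$ in $L^2(\Omega)$ and $\nu h_t=0$. It remains to use (2.2) and the reversed inequality (5.2), approaching from above.

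(c) This follows from (a), (b) and Theorem 5.3. ∎

## 6. An example

We show that Theorem 4.5 excludes points which strong stationarity admits, and that Theorem 5.2 applies where (1.2) fails.

Let $\Omega=B_4$, $\alpha=1$ and $c_\pm\in(u_a,u_b)$. Let $D_\pm$ be the open unit discs centred at $x_\pm=(0,\pm1)$, and put $A=\bar B_3\setminus(D_+\cup D_-)$. Set

$$\bar u=p=c_\pm(1-|x-x_\pm|^2),\qquad q=-4c_\pm\qquad\text{in }D_\pm,$$

and $\bar u=p=q=0$ elsewhere. We define $w$ in three pieces.

- On $A$, let $w=0$.
- For $|x|>3$, let $w$ be the radial solution of $\Delta w=1$ with zero Cauchy data on $\partial B_3$.
- In $D_\pm$, let $w$ be a smooth positive function, radial about $x_\pm$, which near $\partial D_\pm$ solves $\Delta w=1+p$ with zero Cauchy data.

Put $f=\Delta w-p$ in $D_\pm$ and $f=1$ elsewhere. Let $\psi$ be the constant value of $w$ on $\partial\Omega$, and let $\bar y=\psi-w$. Then $g=f$ is smooth and equals one on $A$. For $\kappa>0$ we take the tracking functional

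$$j(y)=\frac\kappa2\|y-\bar y+q/\kappa\|^2 .$$

The system (1.4) holds with $\bar\xi=\chi_A$, $\nu=0$ and

$$\mu=2c_+\mathcal H^1|_{\partial D_+}+2c_-\mathcal H^1|_{\partial D_-}.$$

Indeed, an $H^1$-function which vanishes a.e. on $A$ has zero trace on both circles. So $\bar u$ is strongly stationary for all $c_\pm$, and the biactive set has zero capacity. On the other hand,

$$\Sigma=\{0\},\qquad\Theta(0)=\frac4{3\pi}(c_++c_-).$$

If $c_++c_-<0$, then $\bar u$ is not a local minimizer for any $\kappa$, however small $|c_\pm|$ may be. If $c_++c_->0$, it is the unique global minimizer for all large $\kappa$. This includes the case $c_-<0$, in which both inequalities of (1.2) fail for every $\beta$.

## A. Proof of Lemma 3.4

We follow the planar proof of the formula of Alt et al. [1984]. We keep its remainder terms, because the functions $p_k$ converge only weakly.

Fix $R\le1$ with $B_{2R}\Subset\Omega$. For $0<\rho<R$, let

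$$K=K(\rho):=1+\sup_{\rho\le r\le2R}M(r)/r .$$

For $\rho\le r\le R$, define

$$D_\pm(r)=\int_{B_r}|\nabla p^\pm|^2-\pi\|q\|_\infty Kr^3,\qquad\Phi(r)=r^{-4}D_+(r)^+D_-(r)^+ .$$

By Lemma 2.1(b), $D_\pm\le CK^2r^2$ and, for a.e. $r$,

$$D_\pm(r)\le\int_{\partial B_r}p^\pm\partial_rp^\pm.\tag{A.1}$$

Consider such an $r$ with $\Phi(r)>0$ and $p|_{\partial B_r}\in H^1(\partial B_r)$. By (A.1), $p$ changes sign on $\partial B_r$. Let $\tau_\pm$ be the fraction of the circle on which $\pm p>0$, and put

$$\lambda_\pm=\min\{1/(2\tau_\pm),2\}\in[1/2,2].$$

Then

$$\lambda_++\lambda_--2\ge\frac14\sum_\pm(\lambda_\pm-1)^2.\tag{A.2}$$

This is clear if one of the numbers $\lambda_\pm$ equals $2$. Otherwise $1/\lambda_++1/\lambda_-\le2$, so the left-hand side is at least $\sum_\pm(\lambda_\pm-1)^2/\lambda_\pm$.

By Wirtinger's inequality, the tangential part of $\int_{\partial B_r}|\nabla p^\pm|^2$ is at least $\lambda_\pm^2r^{-2}\int_{\partial B_r}(p^\pm)^2$. Completing the square and using (A.1), we get

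$$rD_\pm'\ge2\lambda_\pm D_\pm+E_\pm-CKr^3,\qquad E_\pm:=r\int_{\partial B_r}\Big(\partial_rp^\pm-\frac{\lambda_\pm}rp^\pm\Big)^2 .$$

Together with (A.2), this gives, a.e. on $\{\Phi>0\}$,

$$\Phi'\ge\frac\Phi r\sum_\pm\Big(\frac{(\lambda_\pm-1)^2}2+\frac{E_\pm}{D_\pm}\Big)-CK^3.\tag{A.3}$$

Since $\Phi$ is absolutely continuous, $\Phi+CK^3r$ is non-decreasing on $[\rho,R]$. In particular, $\Phi\le CK^3$ there.

*Case 1: $K(\rho)\to\infty$ as $\rho\searrow0$.* Choose $r_k\to0$ with $M(r_k)/r_k\ge K(r_k)/2$, and put $M_k=K(r_k)r_k$. Then (3.1) holds. Since $\|p_k\|_{L^\infty(B_1)}\ge1/2$, the mean value inequality for $|p_k|$ shows that $P\not\equiv0$.

With $\rho=r_k$ we have $\Phi(3r_k)/K(r_k)^4\to0$. By weak lower semicontinuity,

$$\int_{B_3}|\nabla P^+|^2\int_{B_3}|\nabla P^-|^2=0.\tag{A.4}$$

So $P$ does not change sign in $B_3$.

*Case 2: $K(\rho)$ is bounded.* We use $K=\sup_\rho K(\rho)$ on the whole interval $(0,R]$. Then $\Phi(0+)$ exists. Since $\Theta(x_0)\ne0$, there are $r_k\to0$ such that the choice $M_k=r_k$ gives a blow-up pair with $\int_{B_1}P\ne0$.

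If $\Phi(0+)=0$, then (A.4) holds again. If $\Phi(0+)>0$, we integrate (A.3) and find, for small $r_0$,

$$\int_0^{r_0}\sum_\pm\Big((\lambda_\pm-1)^2+\frac{E_\pm}{r^2}\Big)\frac{\mathrm dr}r<\infty.$$

Since $|p|\le K|x|$, it follows that

$$\int_{B_{r_0}}|x|^{-4}(x\cdot\nabla p-p)^2\,\mathrm dx<\infty.$$

By scaling, the same integral for $p_k$ over $B_3$ tends to zero. Hence $x\cdot\nabla P=P$, that is, $P$ is homogeneous of degree one. ∎

## References

A. Ahmad Ali, K. Deckelnick, and M. Hinze. Global minima for optimal control of the obstacle problem. *ESAIM: Control, Optimisation and Calculus of Variations*, 26:64, 2020.

H. W. Alt, L. A. Caffarelli, and A. Friedman. Variational problems with two phases and their free boundaries. *Transactions of the American Mathematical Society*, 282:431–461, 1984.

I. Blank. Sharp results for the regularity and stability of the free boundary in the obstacle problem. *Indiana University Mathematics Journal*, 50(3):1077–1112, 2001.

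L. A. Caffarelli. The obstacle problem revisited. *Journal of Fourier Analysis and Applications*, 4(4–5):383–402, 1998.

L. A. Caffarelli, D. Jerison, and C. E. Kenig. Some new monotonicity theorems with applications to free boundary problems. *Annals of Mathematics*, 155:369–404, 2002.

C. Christof and G. Wachsmuth. No-gap second-order conditions via a directional curvature functional. *SIAM Journal on Optimization*, 28(3):2097–2130, 2018.

C. Christof and G. Wachsmuth. On second-order optimality conditions for optimal control problems governed by the obstacle problem. arXiv:1906.09065, 2019.

A. Figalli and J. Serra. On the fine structure of the free boundary for the classical obstacle problem. *Inventiones Mathematicae*, 215:311–366, 2019.

F. Franceschini and O. Savin. Solutions to the thin obstacle problem and the 2D frequency. Preprint, 2024.

K. Kunisch and D. Wachsmuth. Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities. *ESAIM: Control, Optimisation and Calculus of Variations*, 18(2):520–547, 2012.

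J. Lamboley and M. Nahon. Boundary regularity of a fourth order Alt-Caffarelli problem and applications to the minimization of the critical buckling load. arXiv:2512.18626, 2025.

C. Meyer and O. Thoma. A priori finite element error analysis for optimal control of the obstacle problem. *SIAM Journal on Numerical Analysis*, 51(1):605–628, 2013.

F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *Journal of Functional Analysis*, 22(2):130–185, 1976.

D. G. Schaeffer. Some examples of singularities in a free boundary. *Annali della Scuola Normale Superiore di Pisa (4)*, 4:133–144, 1977.

S. Serfaty and J. Serra. Quantitative stability of the free boundary in the obstacle problem. *Analysis & PDE*, 11(7):1803–1839, 2018.

G. Wachsmuth. Strong stationarity for optimal control of the obstacle problem with control constraints. *SIAM Journal on Optimization*, 24(4):1914–1943, 2014.
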